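# Incremental Maximization over Extendible Systems: Beyond the Harmonic Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incremental packing problem asks for a nested sequence of solutions, one for each of $k$ growing families of feasible sets, of maximum total value. Hartline and Sharp convert any $\alpha$-approximation for a single level into an $\alpha/\mathcal H_k$-approximation, and show that this logarithmic loss is unavoidable in general. We reduce the dependence on $k$ exponentially when every level is a $p$-extendible system, such as an intersection of $p$ matroids. For any monotone submodular valuation we give a deterministic $\Omega(1/(p(\log\log k)^2))$-approximation. A doubly logarithmic loss is essentially necessary: for fixed $p$ and large $k$, the best factor achievable in polynomial time is $O(\log\log\log k/(p\log\log k))$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In particular, even matroids with additive values then have no constant-factor approximation. For the broader class of 2-systems, a power of $\log k$ must be lost unless $\mathrm P=\mathrm{NP}$.

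**Keywords:** approximation algorithms, incremental problems, matroids, extendible systems, submodular functions

## 1 Introduction

Hartline and Sharp [1] introduced a model for maximization problems whose constraints loosen over $k$ time steps, or levels. An element that enters the solution must stay there, and the *max sum* objective adds the values attained at all levels. Their main theorem turns an $\alpha$-approximation for one level into an $\alpha/\mathcal H_k$-approximation for $k$ levels, where $\mathcal H_k=\Theta(\log k)$ is the harmonic number. They also prove that $1/\mathcal H_k$ is optimal for incremental flow unless $\mathrm P=\mathrm{NP}$. Any better guarantee must therefore use some property of the single-level problem. We ask which properties suffice.

Consider a provider that admits clients over time. Each client needs a server of its own from a list of compatible servers, and the lists grow as equipment is upgraded. An admitted client may be moved to another server but may never be dropped. At each step the sets of clients that can be served form a matroid, so the greedy algorithm finds the most valuable one. Across steps the situation is less clear, because one early client can exclude a different later client at every step.

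Matroids have a useful exchange property: making room for one element displaces at most one other. Mestre's *$p$-extendible systems* [2] allow up to $p$ displacements, and include matchings, hypergraph matchings and matroid intersections. We show that this property removes almost all of the harmonic loss, even when the levels are related by nothing more than containment.

**Our Results.** Our main result, Theorem 2, is an $\Omega(1/(p(\log\log k)^2))$-approximation for nested $p$-extendible levels and a monotone submodular valuation. The best single-level factor for this class is $\Theta(1/p)$ [2–4], so the theorem of [1] gives $\Theta(1/(p\log k))$. We keep the dependence on $p$ and replace $\log k$ by $(\log\log k)^2$. If values are additive and lie in $[1,W]$, a simpler black-box conversion removes $k$ altogether (Theorem 1).

Two hardness results limit further progress. Theorem 3 shows that, for fixed $p$ and large $k$, a loss of $\Omega(p\log\log k/\log\log\log k)$ is necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Theorem 4 shows that extendibility cannot be replaced by the weaker assumption that the greedy algorithm works at each level: nested 2-systems force a loss of $(\log k)^{\Omega(1)}$ unless $\mathrm P=\mathrm{NP}$. Theorem 5 gives corresponding bounds for extendible systems when each level has its own valuation. Table 1 summarizes these results.

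The gain in Theorem 2 is asymptotic. With our constants it overtakes the harmonic bound only for enormous $k$, although one can always run both algorithms and keep the better solution.

Section 2 fixes the model. Section 3 treats the max sum objective, and Section 4 treats level-dependent valuations.

**Related Work and Extensions.** To our knowledge, $\alpha/\mathcal H_k$ was the best guarantee known for arbitrary nested extendible systems, and even for arbitrary nested matroids. Later work in this model has concentrated on knapsack. Della Croce, Pferschy and Scatamacchia [5] analyze the algorithm of [1] for knapsack with weighted levels. Aouad and Segev [6] give an approximation scheme for that problem, and Faenza, Segev and Zhang [7] treat general time-dependent profits. Knapsack constraints are not $p$-extendible for any fixed $p$, so those results are incomparable with ours. Some special chains are easier than the general case. For instance, incremental bipartite matching can be solved exactly [1].

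In another line of work, the only constraint that changes is a cardinality bound. Goemans and Unda [8] study a sum objective in that setting, while [9, 10] study competitive ratios. Buchbinder et al. [11] grow an independent set of one fixed matroid as valuations arrive online. Gupta, Talwar and Wieder [12] maintain a matroid base under changing costs and pay for each change.

We use several known techniques. Theorem 1 uses geometric scaling, which is standard for incremental problems [13]. Theorem 2 uses greedy selection with decreasing thresholds [14], together with the familiar device of splitting values into widely separated classes. Weight classes are applied to extendible systems in [15]. The new ingredients are the analysis of a backward sweep through the levels (Lemmas 2 and 3) and a chain of matroids that simulates an intersection of many matroids (Lemmas 5 and 6).

We do not close the roughly quadratic gap between the dependence on $k$ in Theorems 2 and 3. Nor do we address the max ratio objective of [1].

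**Table 1.** Approximation factors for nested levels. The last column gives factors that cannot be achieved in polynomial time, for fixed $p$ and large $k$. \*: unless $\mathrm{NP}\subseteq\mathrm{BPP}$. \*\*: unless $\mathrm P=\mathrm{NP}$, for some constant $\delta>0$.

| Levels | Valuation | Method of [1] | This paper | Hardness |
|---|---|---|---|---|
| $p$-extendible | additive, in $[1,W]$ | $\alpha/\mathcal H_k$ | $\Omega\big(\frac{\alpha}{\log (2pW)}\big)$ | – |
| $p$-extendible | monotone submodular | $\Omega\big(\frac1{p\log k}\big)$ | $\Omega\big(\frac1{p(\log\log k)^2}\big)$ | $O\big(\frac{\log\log\log k}{p\log\log k}\big)$\* |
| $p$-extendible | monotone submodular, one per level | $\Omega\big(\frac1{pk}\big)$ | $\Omega\big(\frac1{p\log^2k}\big)$ | $O\big(\frac{\log\log k}{p\log k}\big)$\* |
| 2-systems | additive | $1/(2\mathcal H_k)$ | – | $(\log k)^{-\delta}$\*\* |

## 2 Preliminaries

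**Single-Level Problems.** A packing problem has a ground set $X$ of $n\ge1$ elements, a nonempty family $\mathcal F\subseteq2^X$ of feasible sets that is closed under taking subsets, and a valuation $v$ with $v(\emptyset)=0$. We write $S+e$ for $S\cup\{e\}$ and $v(e\mid S)$ for $v(S+e)-v(S)$. All our valuations are *monotone submodular*: $v(e\mid A)\ge v(e\mid B)\ge0$ whenever $A\subseteq B$. A valuation is *additive* if $v(S)=\sum_{e\in S}v(\{e\})$.

Algorithms use membership queries for $\mathcal F$ and value queries for $v$. A $\beta$-approximation returns at least $\beta$ times the optimum in polynomial time. Logarithms are to base 2.

**Incremental Problems.** An incremental instance has families $\mathcal F_1\subseteq\dots\subseteq\mathcal F_k$ on $X$. A solution is a chain $\mathbf S=(S_1,\dots,S_k)$ with $S_\ell\in\mathcal F_\ell$ and $S_1\subseteq\dots\subseteq S_k$. The max sum objective is $\mathcal V(\mathbf S)=\sum_\ell v(S_\ell)$.

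### 2.1 Extendible Systems

Let $p$ be a positive integer. A family $\mathcal F$ is *$p$-extendible* if, whenever $A\subseteq B\in\mathcal F$, $e\notin B$ and $A+e\in\mathcal F$, there is a set $Z\subseteq B\setminus A$ with $|Z|\le p$ and $(B\setminus Z)+e\in\mathcal F$. Intersections of $p$ matroids are $p$-extendible [2]. So are packings of edge-disjoint paths that have at most $p$ edges each.

An incremental instance is $p$-extendible if each of its nested families is. Nesting is a real assumption here, since enforcing it by intersecting families can increase $p$. We will use the following standard consequence of the definition.

**Lemma 1.** *If $\mathcal F$ is $p$-extendible and $A,B\in\mathcal F$, then some $B'\subseteq B$ satisfies $A\cup B'\in\mathcal F$ and $|B\setminus B'|\le p|A\setminus B|$.*

*Proof.* Starting from $B$, insert the elements of $A\setminus B$ one at a time. If $C$ is the current set and $e$ is the next element, then $(C\cap A)+e\subseteq A$ is feasible. So $e$ can be inserted after deleting at most $p$ elements of $C\setminus A$. □

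### 2.2 $p$-Systems

A family is a *$p$-system* if, for every $Y\subseteq X$, the sizes of the maximal feasible subsets of $Y$ are within a factor $p$ of each other. Every $p$-extendible family is a $p$-system, but not conversely. On $p$-systems the greedy algorithm is a $1/p$-approximation for additive valuations [16].

## 3 The Maximum Sum Objective Function

We first give two algorithms and then examine how far they can be improved. When element values are comparable, it is enough to merge single-level solutions whose values are far apart.

**Theorem 1.** *Consider $p$-extendible instances with additive element values in $[1,W]$. An $\alpha$-approximation $\mathrm{ALG}$ for the single-level problem yields an $\alpha/(4\lceil\log(8pW)\rceil)$-approximation for the max sum problem.*

*Proof.* Put $g=\lceil\log(8pW)\rceil$. Let $B_\ell\in\mathcal F_\ell$ be the most valuable of $\mathrm{ALG}(\mathcal F_1),\dots,\mathrm{ALG}(\mathcal F_\ell)$. Then $\sum_\ell v(B_\ell)$ is at least $\alpha$ times the optimum. If $B_\ell\neq\emptyset$, give level $\ell$ the class $\lfloor\log v(B_\ell)\rfloor$.

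For each residue $\sigma$ modulo $g$ we build a chain, starting from $S=\emptyset$. At the first level $\ell$ of each class $i\equiv\sigma$, extend $S$ to a maximal subset $S'$ of $S\cup B_\ell$ that lies in $\mathcal F_\ell$. Before this step,
$$|S|\le v(S)\le\sum_{j\ge1}2^{i-jg+1}\le2^{i-g+2}.$$
By Lemma 1, applied to $S'$ and $B_\ell$, and by maximality, $S'$ misses at most $p|S'\setminus B_\ell|\le p|S|$ elements of $B_\ell$. Their value is at most $pW2^{i-g+2}\le2^{i-1}$. Hence $v(S')\ge2^{i-1}\ge v(B_j)/4$ for every level $j$ of class $i$.

The $g$ chains therefore have combined value at least $\frac14\sum_\ell v(B_\ell)$. We return the best one. □

This proof, like that of [1], compares against the sum of the single-level optima. For unrestricted values that benchmark cannot give more than $1/\mathcal H_k$. Indeed, suppose that only one element may be chosen, and that an element of value $1/(k-\ell+1)$ becomes available at level $\ell$. The single-level optima sum to $\mathcal H_k$, but no chain is worth more than 1. Our main theorem compares directly with the optimal chain.

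**Theorem 2.** *Let $h=\lceil\log(\lfloor\log k\rfloor+2)\rceil$. For $p$-extendible instances with a monotone submodular valuation, the max sum problem has a deterministic approximation algorithm with factor*
$$\frac1{2(h+1)(ph+1)}=\Omega\Big(\frac1{p(\log\log k)^2}\Big).$$
*The number of queries is polynomial in $n$ and $\log k$.*

We prove Lemmas 2–4 for a more general problem. It has nested $p$-extendible families $\mathcal F_1,\dots,\mathcal F_L$, monotone submodular valuations $v_1,\dots,v_L$, and objective $\sum_\ell v_\ell(S_\ell)$. In these lemmas $h=\lceil\log(L+1)\rceil$.

A *pair* $(e,i)\in X\times\{1,\dots,L\}$ represents the insertion of $e$ at level $i$. For a set $Y$ of pairs, let
$$Y[\ell]=\{e:(e,i)\in Y\text{ for some }i\le\ell\},\qquad f(Y)=\sum_{\ell=1}^Lv_\ell(Y[\ell]).$$
An element may occur in several pairs. Call $Y$ *feasible* if $Y[\ell]\in\mathcal F_\ell$ for every $\ell$. Subsets of feasible sets are feasible, and $f$ is monotone submodular. Our task is to maximize $f$ over feasible sets. Fix an optimal set $O$ in which each element occurs at most once.

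The first lemma bounds what a solution can exclude from a fixed feasible set over all later levels together.

**Lemma 2.** *Let $Y$ be a feasible set of pairs and let $B\in\mathcal F_j$. At most $p|Y|$ elements $e\in B$ satisfy $Y[\ell]+e\notin\mathcal F_\ell$ for some $\ell\ge j$.*

*Proof.* We construct $B\supseteq B_j\supseteq\dots\supseteq B_L$ with $B_\ell\cup Y[\ell]\in\mathcal F_\ell$. Lemma 1 gives $B_j$ after at most $p|Y[j]|$ deletions.

For $\ell>j$, the set $C=B_{\ell-1}\cup Y[\ell-1]$ lies in $\mathcal F_{\ell-1}\subseteq\mathcal F_\ell$. By Lemma 1, deleting at most $p|Y[\ell]\setminus Y[\ell-1]|$ elements from $C$ leaves a set $C'$ with $C'\cup Y[\ell]\in\mathcal F_\ell$. Take $B_\ell=B_{\ell-1}\cap C'$.

In total at most $p|Y[L]|\le p|Y|$ elements are deleted. Every $e\in B_L$ has $Y[\ell]+e\in\mathcal F_\ell$ for all $\ell\ge j$. □

**Backward Sweep.** A sweep takes a feasible set $R$ of pairs and a threshold $\theta>0$. It sets $Y=R$ and scans all pairs in nonincreasing order of level. If $Y+z$ is infeasible, the scanned pair $z$ is called *blocked*. Otherwise $z$ is added to $Y$, provided that $f(z\mid Y)\ge\theta$.

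**Lemma 3.** *If a sweep starts from $R$ and adds the set $N$, then at most $ph|N|+pL|R|$ pairs of $O$ are blocked.*

*Proof.* Arrange the levels $1,\dots,L$ as the nodes of a balanced binary search tree, with at most $h$ nodes on each path from the root. The levels in the subtree rooted at $j$ form an interval $D_j$, and each level lies in at most $h$ of these intervals. Let
$$Y_j=R\cup\{(e,i)\in N:i\in D_j\}.$$
This set is feasible because it is contained in $R\cup N$.

Suppose that $(e,i)\in O$ is blocked when the current set is $Y$. Then $Y[\ell]+e\notin\mathcal F_\ell$ for some $\ell\ge i$. Charge the pair to the lowest common ancestor $j$ of $i$ and $\ell$. We have $i\le j\le\ell$, and $D_j$ contains all levels from $i$ to $\ell$.

The sweep runs backward, so every pair of $Y\setminus R$ has level at least $i$. Those that contribute to $Y[\ell]$ thus have levels in $D_j$, and so $Y[\ell]\subseteq Y_j[\ell]$. It follows that $Y_j[\ell]+e\notin\mathcal F_\ell$. Also $e\in O[j]\in\mathcal F_j$. By Lemma 2, at most $p|Y_j|$ pairs are charged to $j$. Finally, $\sum_j|Y_j|\le L|R|+h|N|$. □

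Inherited pairs are charged $L$ times, against only $h$ times for new pairs. We compensate by making the inherited pairs more than $L$ times as valuable as the current threshold.

**Sweep Algorithm.** Let $\theta_0$ be the largest value of $f(\{z\})$ over feasible singletons $\{z\}$. If there are none, or if $\theta_0=0$, the empty set is optimal. Otherwise put $\tau=\lceil\log n\rceil$ and $\theta_t=2^{-t}\theta_0$ for $0\le t\le\tau$.

For each $\sigma\in\{0,\dots,h-1\}$, start from the empty set and perform sweeps with thresholds $\theta_\sigma,\theta_{\sigma+h},\theta_{\sigma+2h},\dots$, as long as the index is at most $\tau$. Each sweep starts from the output of the previous one. Call the final set $Z_\sigma$. Return the set $Z_\sigma$ of largest value.

**Lemma 4.** *The sweep algorithm returns a feasible set of value at least $f(O)/((h+1)(ph+1))$.*

*Proof.* Let $\gamma=\max_\sigma f(Z_\sigma)$. The sweep with threshold $\theta_0$ adds at least one pair, so $\gamma\ge\theta_0$.

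Suppose that the sweep with threshold $\theta_t$ starts from $R_t$, adds $N_t$, and blocks $b_t$ pairs of $O$. Each added pair gains at least the threshold, so
$$\sum_t\theta_t|N_t|\le\sum_\sigma f(Z_\sigma)\le h\gamma.$$
Since $R_t=N_{t-h}\cup N_{t-2h}\cup\cdots$ and $2^h-1\ge L$,
$$\sum_t\theta_t|R_t|\le\sum_t\theta_t|N_t|\sum_{i\ge1}2^{-ih}\le\frac{h\gamma}L.$$
Lemma 3 now gives
$$\sum_t\theta_tb_t\le ph(h+1)\gamma.\tag{1}$$

Let $U=\bigcup_\sigma Z_\sigma$, which need not be feasible. For $z\in O$ put $\mu_z=f(z\mid U)\le\theta_0$. We claim that if $\mu_z\ge\theta_t$, then $z$ is blocked in sweep $t$. Indeed, the current set is always contained in $U$, so the marginal value of $z$ was at least $\theta_t$ when it was scanned. Yet $z$ was not added, because $\mu_z>0$ implies $z\notin U$.

Next,
$$\mu_z\le\theta_\tau+\sum_{t:\,\theta_t\le\mu_z}\theta_t.$$
This is clear if the sum is empty. Otherwise the right side is twice the largest threshold not exceeding $\mu_z$. Summing over the at most $n$ pairs of $O$, and using the claim and (1), we get
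$$\sum_{z\in O}\mu_z\le n\theta_\tau+\sum_t\theta_tb_t\le\gamma+ph(h+1)\gamma.$$
Submodularity gives $f(U)\le h\gamma$, and therefore
$$f(O)\le f(U)+\sum_{z\in O}\mu_z\le(h+1)(ph+1)\gamma.\qquad\square$$

It remains to compress the $k$ levels of a max sum instance to about $\log k$.

*Proof of Theorem 2.* Put $L=\lfloor\log k\rfloor+1$ and $\ell_j=k+1-2^{L-j}$ for $1\le j\le L$. Set $\ell_0=0$ and $\ell_{L+1}=k+1$. Then $\ell_1\ge1$, $\ell_L=k$, and
$$\ell_j-\ell_{j-1}\le2^{L-j}\le2(\ell_{j+1}-\ell_j)\qquad(1\le j\le L).$$
Form the $L$-level instance with families $\mathcal F_{\ell_j}$ and valuations $v_j=(\ell_{j+1}-\ell_j)v$. Each of its solutions gives an original solution of the same value, which is empty before level $\ell_1$ and changes only at the levels $\ell_j$. Conversely, by monotonicity, every original solution $\mathbf S$ satisfies
$$\mathcal V(\mathbf S)\le\sum_j(\ell_j-\ell_{j-1})v(S_{\ell_j})\le2\sum_jv_j(S_{\ell_j}).$$
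So the compression loses at most a factor 2, and Lemma 4 gives the stated guarantee. There are $\tau+1$ sweeps, each scanning $nL$ pairs with $O(L)$ queries per pair. □

One might expect a constant factor, at least for matroids. The next theorem rules this out. In both of our reductions the families and values are explicit, and queries can be answered in polynomial time.

**Theorem 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $p\ge1$ and every fixed $k\ge k_0(p)$, the max sum problem has no approximation algorithm with factor*
$$\frac{43\log\log\log k}{p\log\log k},$$
*even if $v$ is additive and each level is an intersection of $p$ matroids.*

The reduction is from *$d$-dimensional matching*: given a $d$-partite hypergraph whose edges have one vertex in each part, find a largest set of disjoint edges. Lee, Svensson and Thiery [17, Theorem 1.1] prove that, for every $\epsilon>0$ and all sufficiently large $d$, this problem has no $(12+\epsilon)/d$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We take $\epsilon=1$.

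The idea is to release many copies of the hypergraph, one after another. As a copy ages, each matroid tests it against a succession of different parts. A small allowance for violations, shared among many copies, lets the test change while the matroids remain nested.

For an integer $T\ge1$, put
$$d=pT,\qquad K=d(d+1),\qquad q=K^T.$$
Index the $d$ parts by pairs $c=(i,t)$ with $1\le i\le p$ and $1\le t\le T$. Let $E$ be the edge set and $m$ the size of a maximum matching. We may assume that $m$ is known, by trying all values and keeping the best matching found.

For $A\subseteq E$, let $r_c(A)$ be the minimum of $m$ and the number of vertices of part $c$ covered by $A$. This is the rank function of a truncated partition matroid. The *excess* $\nu_c(A)=|A|-r_c(A)$ is nondecreasing in $A$ and lies between $0$ and $|A|$. Deleting at most $\nu_c(A)$ edges from $A$ removes all collisions in part $c$.

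The ground set is $X=E\times\{1,\dots,q\}$. For $S\subseteq X$ write $S(j)=\{e:(e,j)\in S\}$. For $0\le t\le T$, divide $\{1,\dots,q\}$ into consecutive *$t$-blocks* of length $K^t$, and let $I_t(s)$ be the $t$-block containing $s$.

For $1\le s\le q$, let $\mathcal M_{i,s}$ consist of the sets $S$ such that $S(j)=\emptyset$ for $j>s$, $|S(s)|\le m$, and
$$\sum_{j\in I_{t-1}(s)}|S(j)|+\sum_{j\in I_t(s)\setminus I_{t-1}(s)}\nu_{(i,t)}(S(j))\le K^{t-1}m\qquad(1\le t\le T).\tag{2}$$
Put $\mathcal G_s=\bigcap_{i=1}^p\mathcal M_{i,s}$.

**Lemma 5.** *Each $\mathcal M_{i,s}$ is a matroid, and $\mathcal M_{i,s}\subseteq\mathcal M_{i,s+1}$ for $s<q$.*

*Proof.* Fix $i$ and $s$. Let $X_t=E\times\{j\in I_t(s):j\le s\}$. Let $\mathcal N_t$ consist of the subsets $S$ of $X_t$ that satisfy $|S(s)|\le m$ and the first $t$ inequalities of (2). Then $\mathcal N_0$ is a uniform matroid and $\mathcal N_T=\mathcal M_{i,s}$. We show by induction that each $\mathcal N_t$ is a matroid.

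Put $b=K^{t-1}m$ and
$$r(S)=\sum_{j\in I_t(s)\setminus I_{t-1}(s)}r_{(i,t)}(S(j)).$$
This is a matroid rank function on $X_t$ for which the elements of $X_{t-1}$ are loops. A set $S\subseteq X_t$ belongs to $\mathcal N_t$ exactly when $S\cap X_{t-1}\in\mathcal N_{t-1}$ and $|S|-r(S)\le b$. In particular, $\mathcal N_t$ is closed under taking subsets. Let $A,B\in\mathcal N_t$ with $|A|<|B|$.

If $|A|-r(A)=b$, then $r(B)\ge|B|-b>r(A)$. Hence some $x\in B$ has $r(A+x)=r(A)+1$. This element lies outside $A\cup X_{t-1}$, so $A+x\in\mathcal N_t$.

If $|A|-r(A)<b$, adding any one element to $A$ preserves the inequality $|S|-r(S)\le b$. If $B\setminus A$ has an element outside $X_{t-1}$, we add it. Otherwise $|B\cap X_{t-1}|>|A\cap X_{t-1}|$, and the exchange property of $\mathcal N_{t-1}$ supplies an element. This completes the induction.

For the containment, let $S\in\mathcal M_{i,s}$, so that $S(j)=\emptyset$ for $j\ge s+1$. Let $u\ge1$ be the least index with $I_u(s)=I_u(s+1)$. We check (2) for $s+1$.

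- If $t<u$, the block $I_t(s+1)$ begins at $s+1$, so the left side is zero.
- If $t=u$, the terms $|S(j)|$ with $j\in I_{u-1}(s)$ are replaced by excesses, which are no larger. The terms with $j\in I_{u-1}(s+1)$ are zero, and all other terms are unchanged.
- If $t>u$, the inequality is the same as for $s$. □

**Lemma 6.** *Let $S^1\subseteq\dots\subseteq S^q$ with $S^s\in\mathcal G_s$. Then $|S^s|\le qm$ for all $s$, and we can find in polynomial time a matching of size at least*
$$\frac1q\sum_{s=1}^q|S^s(s)|-\frac{dm}K.$$

*Proof.* Since $|A|\le\nu_c(A)+m$, inequality (2) with $t=T$ gives $|S^s|\le K^{T-1}m+(q-K^{T-1})m=qm$.

Put $A_j=S^j(j)$ and fix a part $c=(i,t)$. Let $I$ be a $t$-block with last index $s$. For $j\in I$ we have $A_j\subseteq S^s(j)$, and hence $\nu_c(A_j)\le\nu_c(S^s(j))\le|S^s(j)|$. So (2) gives $\sum_{j\in I}\nu_c(A_j)\le K^{t-1}m$. Summing over the $q/K^t$ blocks gives $\sum_j\nu_c(A_j)\le qm/K$.

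There are $d$ parts, so at most $dqm/K$ deletions in total turn every $A_j$ into a matching. Take the largest of these $q$ matchings. □

*Proof of Theorem 3.* Put $Q=qK$, and suppose for now that $Q^q\le k$. For $s=1,\dots,q$, create a *stage* of $Q^{q-s}$ consecutive levels with family $\mathcal G_s$. This uses at most $Q^q$ levels. Pad the beginning with levels whose family is $\{\emptyset\}$, so that there are $k$ in all. Give each element $(e,j)$ the value $Q^j$. By Lemma 5 the instance has the required form. Its size is polynomial because $p$ and $k$ are fixed.

Let $M$ be a maximum matching. All its excesses are zero, so $M\times\{1,\dots,s\}\in\mathcal G_s$. Using this set throughout stage $s$ shows that the optimum is at least $Q^qqm$.

Now take any solution $\mathbf S$, and let $S^s$ be its set at the last level of stage $s$. By Lemma 6,
$$\mathcal V(\mathbf S)\le\sum_sQ^{q-s}\big(Q^s|S^s(s)|+Q^{s-1}qm\big)=Q^q\Big(\sum_s|S^s(s)|+\frac{qm}K\Big).$$
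If $\mathbf S$ is $\beta$-approximate, then $\frac1q\sum_s|S^s(s)|\ge(\beta-1/K)m$. Lemma 6 then yields a matching of size at least
$$\Big(\beta-\frac{d+1}K\Big)m=\Big(\beta-\frac1d\Big)m.$$
For large $d$, the factor $\beta=14/d$ therefore contradicts [17].

Finally, put $\lambda=\log\log k$ and $T=\lfloor\lambda/(3\log\lambda)\rfloor$. For $k$ large in terms of $p$, we have $K\le\lambda^2$ and $(T+2)\log K\le\lambda$. Hence
$$\log(Q^q)=K^T(T+1)\log K\le K^{T+2}\le\log k,$$
as required. Moreover $d=pT$ tends to infinity with $k$, and $14/d\le43\log\lambda/(p\lambda)$ for large $k$. □

At a single level, the greedy algorithm has the same guarantee on $p$-systems as on $p$-extendible systems. The incremental problem separates the two classes.

**Theorem 4.** *Assume $\mathrm P\ne\mathrm{NP}$. There is a constant $\delta>0$ such that, for every sufficiently large fixed $k$, the max sum problem has no $(\log k)^{-\delta}$-approximation, even if $v$ is additive and each level is a 2-system.*

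*Proof.* Alon, Feige, Wigderson and Zuckerman [18] show that there is an $\epsilon\in(0,1)$ such that, for all large $\Delta$, maximum independent set in graphs of maximum degree $\Delta$ has no $\Delta^{-\epsilon}$-approximation unless $\mathrm P=\mathrm{NP}$. Let $G$ be such a graph, with $N$ vertices and independence number $a$. Put $d=\Delta+1$, so that $N\le da$. By Vizing's theorem we can color the edges with $d$ colors so that each color class is a matching. In this proof let $q=d^4$, $K=d^3$ and $Q=d^2+1$.

We need a color $\varphi(j,s)$ for each $1\le j<s\le q$, with the following property: every set $J$ of $d^2$ indices contains a $j$ for which $\{\varphi(j,s):s\in J,\ s>j\}$ includes all $d$ colors. Choose the colors independently and uniformly, and write $b=d^2$. A union bound over $J$, and over one missing color for each $j\in J$, bounds the failure probability by
$$(qd)^b(1-1/d)^{b(b-1)/2}\le\exp\Big(b\Big(5\ln d-\frac{d^2-1}{2d}\Big)\Big).$$
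This is less than 1 for large $d$. Since $d$ is fixed, exhaustive search finds a suitable $\varphi$.

Let $X_j$ be the vertex set of $K^{q-j}$ disjoint copies of $G$, and let $X$ be the disjoint union of $X_1,\dots,X_q$. A set $S$ belongs to $\mathcal G_s$ if $S\subseteq X_1\cup\dots\cup X_s$ and at least one of the following holds:

(a) $S\cap X_s=\emptyset$;

(b) for each $j<s$, the set $S\cap X_j$ spans at most $|X_s|$ edges of color $\varphi(j,s)$.

These families are closed under taking subsets, and they are nested by (a). To see that $\mathcal G_s$ is a 2-system, let $S$ be a maximal feasible subset of some $Y\subseteq X_1\cup\dots\cup X_s$. If (b) fails, then $S=Y\setminus X_s$ and $|S|>2|X_s|$. If (b) holds, then $S\supseteq Y\cap X_s$, and each vertex of $(Y\setminus S)\cap X_j$ is joined to $S$ by an edge of color $\varphi(j,s)$. These edges are disjoint. In both cases $|S|\ge|Y|/2$.

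As before, let stage $s$ consist of $Q^{q-s}$ levels with family $\mathcal G_s$, and pad the beginning with $\{\emptyset\}$. Give each element of $X_j$ the value $(KQ)^j$. Choosing a maximum independent set in each copy as soon as it appears earns at least $(KQ)^qqa$.

Take a $\beta$-approximate solution with $\beta>3/d$, and let $S^s$ be its last set in stage $s$. Put $A_s=S^s\cap X_s$ and $a_s=|A_s|/K^{q-s}\le N$. Then
$$v(S^s)\le K^qQ^s\Big(a_s+\frac N{Q-1}\Big)\le K^qQ^s\Big(a_s+\frac ad\Big),$$
and so $\sum_sa_s\ge(\beta-1/d)qa$.

Let $J=\{s:A_s\ne\emptyset\}$. Call $j\in J$ *good* if all colors occur as $\varphi(j,s)$ with $s\in J$ and $s>j$. By the choice of $\varphi$, fewer than $d^2$ members of $J$ are not good. They contribute at most $d^2N\le qa/d$ to $\sum_sa_s$. Hence some good $j$ has $a_j\ge(\beta-2/d)a$.

For $s\in J$ with $s>j$, the set $S^s\supseteq A_j$ satisfies (b). Thus $A_j$ spans at most $K^{q-j-1}N$ edges of each color, and at most $K^{q-j}a/d$ edges in total. Delete one endpoint of each such edge and keep the best copy of $G$. This gives an independent set of size at least $(\beta-3/d)a$. So the factor $\beta=\Delta^{-\epsilon}+3/d$ cannot be achieved.

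Take $d=\lfloor(\log k)^{1/5}\rfloor$. For large $k$ we have $Q^q\le k$ and $\Delta^{-\epsilon}+3/d\le(\log k)^{-\epsilon/6}$. The theorem follows with $\delta=\epsilon/6$. □

## 4 The Level-Dependent Sum Objective Function

Levels may differ in duration, and the worth of an element may change over time. We therefore also consider the objective $\sum_\ell v_\ell(S_\ell)$, with a separate monotone submodular valuation at each level. Committing to the best single-level solution, as in [1], now guarantees a factor of only $\alpha/k$. Our methods again reduce the dependence on $k$ exponentially.

**Theorem 5.** *Let $h=\lceil\log(k+1)\rceil$. For $p$-extendible instances, the level-dependent sum problem has a deterministic approximation algorithm with factor*
$$\frac1{(h+1)(ph+1)}=\Omega\Big(\frac1{p\log^2k}\Big).$$
*Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every $p$ and every fixed $k\ge k_1(p)$ it has no approximation algorithm with factor $43\log\log k/(p\log k)$. This holds even if each level is an intersection of $p$ matroids and all the $v_\ell$ are multiples of one additive valuation.*

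*Proof.* The first statement is Lemma 4 with $L=k$.

For the second, take the instance in the proof of Theorem 3 and replace stage $s$ by a single level with valuation $Q^{q-s}v$. Both estimates of the objective remain valid, so the factor $14/(pT)$ is again ruled out for large $T$. Now only $q=K^T$ levels are needed before padding. Put $\lambda=\log k$ and $T=\lfloor\lambda/(3\log\lambda)\rfloor$. For $k$ large in terms of $p$, we have $K\le\lambda^2$ and hence $K^T\le k$, while $14/(pT)\le43\log\lambda/(p\lambda)$. □
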